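# Plateaus and Waves in the Mean-Field SAIR Epidemic under Game-Theoretic Activation with a Large Infection Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the closed-loop susceptible-asymptomatic-infected-recovered (SAIR) epidemic on activity-driven networks whose nodes activate selfishly, a problem left open by Hota, Sneh and Gupta. We use their degree-based mean-field model with finitely many degrees, a large loss $L$ upon infection, and an initial infected proportion of order $1/L$.

Suppose that the epidemic is supercritical, but that symptomatic nodes cannot sustain it through their own activation. We show that prevalence stays of order $1/L$ for a time of order $L$, and that the epidemic stops within $O(L^{-1/2})$ of herd immunity. As $L\to\infty$ and the time step tends to zero, the rescaled epidemic curve converges to an explicit nonincreasing plateau in two cases. In the first, all nodes have the same degree. In the second, the degree distribution is arbitrary, symptomatic nodes isolate, and the disease parameters satisfy an explicit inequality. The inequality holds, for instance, if carriers are at least half as infectious as symptomatic nodes and recover at least as fast.

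Isolation cannot be dropped. If symptomatic nodes activate with any fixed positive probability, then an arbitrarily small proportion of hubs, added to a subcritical population, can produce order $L$ waves with an arbitrarily large peak-to-trough ratio. This holds for every positive level of rationality and uniformly in the time step, although information is exact and instantaneous.

## 1. Introduction

People who fear an infection reduce their contacts when it is common and resume them when it is rare. This feedback is widely expected to hold the reproduction number near one and to turn a sharp outbreak into a long plateau. Recurrent waves are then attributed to other causes, such as late information, slow adaptation or loss of immunity.

Hota, Sneh and Gupta [1] introduced a model in which this expectation can be tested. It combines a random time-varying network, heterogeneous degrees, asymptomatic carriers and boundedly rational decisions. They observed flattening and long persistence in simulations, and listed the closed-loop analysis of this activity-driven SAIR (A-SAIR) epidemic as an open problem. We study that problem when the loss upon infection is large. We find that persistence is general, whereas flattening depends on the degree distribution and on the behavior of nodes that know they are infected.

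### 1.1 Related work

Activity-driven networks were introduced in [2], and prevalence-dependent transmission goes back at least to [3]. Single-peak results for well-mixed SIR models with myopic agents appear in [4, 5]. The description of a plateau as a quasi-equilibrium with reproduction number one is not ours; it is developed through approximations and simulations in, for example, [6, 7].

For heterogeneous degrees, [1, 8] characterize the equilibria of closed-loop SIS models, without a general proof of convergence to the endemic state. The importance of precautions taken by sick individuals in a network game was shown in [9].

Behavioral oscillations have been obtained from delayed or filtered information [6, 10, 11, 12] and from imitation dynamics [13]. Neither is present here. Our waves come from negative feedback acting through several stages, a principle familiar from [14]. The stages are created by the game itself: a hub withdraws while it believes it is healthy and returns once it has nothing left to lose.

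To our knowledge, neither convergence to a plateau nor its failure has been proved before for the model of [1].

### 1.2 Summary of contributions

Section 2 recalls the model and states our standing assumption: the epidemic is supercritical, but symptomatic activation alone is subcritical. Section 3 determines the orders of magnitude of the height and duration for large $L$, and bounds the overshoot of herd immunity (Theorem 3.2).

Section 4 identifies the limiting epidemic curve and the final size in each degree class, as $L\to\infty$ and the time step vanishes (Theorem 4.6). This requires either equal degrees, or isolation together with inequality (4.3). The main difficulty is that carriers behave like susceptible nodes, so one decision changes both exposure and transmission. We show that, under isolation and for any number of degrees, prevalence obeys a single oscillator equation with memory. The remaining coordinates enter that equation only through a nonnegative friction.

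Section 5 shows that without perfect isolation, rare hubs can replace the plateau by arbitrarily tall waves (Theorem 5.1). For perfectly rational nodes and the diseases specified in Corollary 5.2, the transition occurs exactly where the penalty for breaking isolation equals the benefit of activation.

## 2. Closed-Loop A-SAIR Epidemic Model

Let $\mathcal D$ be a finite set of positive integers with largest element $d_{\max}$. A proportion $m_d>0$ of the nodes has degree $d$, and $d_{\rm avg}=\sum_d m_dd$. An activating node of degree $d$ contacts $d$ uniformly chosen nodes. Among nodes of degree $d$, let $s_d,x_d,y_d$ be the susceptible, asymptomatic and symptomatic proportions.

The infection rates are $\beta_x,\beta_y>0$, the recovery rates are $\delta_x\ge0$ and $\delta_y>0$, and symptoms appear at rate $\nu>0$. We choose the time unit so that
$$a:=\delta_x+\nu<1,\qquad b:=\delta_y<1 .$$

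Susceptible and asymptomatic nodes of degree $d$ activate with probability $\pi_d$, and symptomatic nodes with probability $\pi_c$. For $\mathbf z=(x,y)$, the weighted prevalence and the force of infection are
$$\theta(\mathbf z)=\sum_d m_d(\beta_xx_d+\beta_yy_d),\qquad 
j_d(\mathbf z,\pi)=d\pi_d\,\theta(\mathbf z)+\sum_{d'}m_{d'}d'(\beta_x\pi_{d'}x_{d'}+\beta_y\pi_cy_{d'}).$$
The two terms of $j_d$ count contacts that a node initiates and contacts that it receives.

Let $\sigma(\xi)=1/(1+e^{-\xi})$, and let $\lambda\in(0,\infty]$ be the rationality parameter. For $\lambda=\infty$, we read $\sigma(\lambda\xi)$ as its pointwise limit.

**Definition 2.1.** For a step $h\in(0,1]$ and a loss $L$, the *closed-loop A-SAIR epidemic* evolves at times $t=0,h,2h,\dots$ by
$$\begin{aligned}
s_d(t+h)&=s_d-hs_dj_d,\\
x_d(t+h)&=(1-ha)x_d+hs_dj_d,\\
y_d(t+h)&=(1-hb)y_d+h\nu x_d,
\end{aligned}\qquad\quad \pi_d=\sigma\big(\lambda(1-Ld\,\theta)\big). \tag{2.1}$$
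The initial state is $x_d=x_0/L$, $y_d=0$, $s_d=1-x_0/L$, where $x_0>0$ is fixed.

**Remark 2.2.** This is the degree-based mean-field recursion of [1] in the limit of many nodes, with the quantal response equilibrium derived there. Their per-step probabilities are $h$ times our rates, their $\nu(1-\delta_x)$ is our $h\nu$, and their loss is $L/h$.

A penalty $c$ for activating with symptoms gives $\pi_c=\sigma(\lambda(1-c))$. We treat $\pi_c\in[0,1]$ as a parameter. *Isolation* means $\pi_c=0$, which arises when $\lambda=\infty$ and $c>1$, or when $c=\infty$.

### 2.1 Reproduction numbers

Put $K_x=\beta_x/a$, $K_y=\beta_y\nu/(ab)$ and $K=K_x+K_y$. The next-generation matrix is
$$N(s,\pi)_{dd'}=s_dm_{d'}\big[Kd\pi_d+d'(K_x\pi_{d'}+K_y\pi_c)\big].$$
Let $\mathcal R(s,\pi)$ be its spectral radius. If $s>0$ and $\pi\ne0$, then $N$ is irreducible. By Perron–Frobenius theory, $\mathcal R$ is then smooth, with positive partial derivatives in each $s_d$ and $\pi_d$.

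At zero prevalence, susceptible nodes activate with probability $\pi^0=\sigma(\lambda)$. We write $\mathcal R_0(s)=\mathcal R(s,\pi^0\mathbf 1)$, so that *herd immunity* is reached when $\mathcal R_0(s)=1$.

**Assumption 2.3.** $K_y\pi_cd_{\rm avg}<1<\mathcal R_0(\mathbf 1)$.

The left-hand quantity equals $\mathcal R(\mathbf 1,0)$. If it exceeded one, no decision of the nodes without symptoms could stop the initial growth.

Throughout, $C$ denotes positive constants independent of $h$ and $L$. While the state is nonnegative, we have
$$\pi_d\theta\le j_d\le2d_{\max}\theta,\qquad (1-h\max\{a,b\})\,\theta(t)\le\theta(t+h)\le(1+Ch)\,\theta(t). \tag{2.2}$$

## 3. Persistence and Herd Immunity

We first construct a linear functional from a left Perron vector, a standard device [15]. Let $\mathcal T(x,y)=\big(x/a,\ y/b+\nu x/(ab)\big)$. Then $s_dj_d(\mathcal T(I,0),\pi)=(N(s,\pi)I)_d$ for every vector $I$.

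**Lemma 3.1.** *Let $s^*\in(0,1]^{\mathcal D}$, $\bar\pi\in(0,1]$ and $R^*=\mathcal R(s^*,\bar\pi\mathbf 1)$. There are a vector $\ell>0$ with $\sum_d\ell_ds_d^*=1$ and a linear functional $W$ such that $\bar\pi\theta/C\le W\le C\theta$ on nonnegative vectors and, along (2.1),*
$$W(t+h)-W(t)=h\sum_d\ell_d\big[R^*s_dj_d(\mathbf z,\pi)-s_d^*j_d(\mathbf z,\bar\pi\mathbf 1)\big]. \tag{3.1}$$
*The constant $C$ does not depend on $s^*$ or $\bar\pi$.*

*Proof.* Let $\ell$ be the left Perron vector of $N(s^*,\bar\pi\mathbf 1)$, and set $W(\mathbf z)=\sum_d\ell_ds^*_dj_d(\mathcal T\mathbf z,\bar\pi\mathbf 1)$. The bounds follow from (2.2), since $\theta(\mathcal T\mathbf z)$ is comparable to $\theta(\mathbf z)$. With $I_d=s_dj_d$, one step changes $\mathcal T\mathbf z$ by $h(\mathcal T(I,0)-\mathbf z)$. This gives (3.1). ∎

**Theorem 3.2 (Height, duration and overshoot).** *Under Assumption 2.3, there are $C$ and $L_0$ such that the following hold for all $h\in(0,1]$ and $L\ge L_0$.*

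1. *For all $t$, $\theta(t)\le C/L$ and $s_d(t)\ge\frac12e^{-2K(d+d_{\rm avg})}$.*
2. *If $\eta\in(0,1]$ and $\mathcal R_0(s(t))\ge1+\eta$, then $\theta(t)\ge\eta/(CL)$.*
3. *The final state satisfies $1-CL^{-1/2}\le\mathcal R_0(s(\infty))\le1$.*

*For each small fixed $\eta>0$, the time needed to reach $\mathcal R_0(s)\le1+\eta$ is $\Theta(L)$. All constants are locally uniform in $(\lambda,\pi_c)\in(0,\infty]\times[0,1]$.*

*Proof.* *Part 1.* Choose $\bar\pi>0$ with $\mathcal R(\mathbf 1,\bar\pi\mathbf 1)<1$. Choose $u_1$ so that all $\pi_d\le\bar\pi$ when $L\theta\ge u_1$. Apply Lemma 3.1 with $s^*=\mathbf 1$. Then $W$ cannot increase in a step with $L\theta\ge u_1$, and any other step ends with $W\le C/L$.

By induction, for large $L$, the state stays nonnegative, $\theta\le C/L$ and $hj_d\le1/2$. Summing (2.1) gives
$$h\sum_{t\ge t_0}\mathbf z(t)=\mathcal T\big(x(t_0)+s(t_0)-s(\infty),\,y(t_0)\big). \tag{3.2}$$
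Hence $h\sum_t\theta\le K$ and $h\sum_tj_d\le K(d+d_{\rm avg})$, which yields the bound on $s_d$.

*Part 2.* Take $s^*=s(t)$ and $\bar\pi=\pi^0/(1+\eta)\ge1/4$. Then $R^*\ge1$. Concavity of $\sigma$ on $[0,\infty)$ gives $\pi_d\ge(1-Ld\theta)\pi^0$ when $Ld\theta\le1$. Thus all $\pi_d\ge\bar\pi$ when $L\theta\le\eta/(2d_{\max})$.

Before time $t$ we have $s\ge s^*$, so $W$ cannot decrease in such a step. By (2.2), every other step ends with $W\ge\eta/(CL)$. The same bound holds initially, which proves part 2.

*Part 3.* The upper bound follows from part 2 and $h\sum_t\theta\le K$. For the lower bound, let $\eta=L^{-1/2}$ and let $t_0$ be the first time with $\mathcal R_0(s)\le1-\eta$. If there is no such time, we are done.

Take $s^*=s(t_0)$ and $\bar\pi=\pi^0$. From $t_0$ on, (3.1) gives $W(t+h)-W(t)\le-h\eta\pi^0\theta$. Therefore $h\sum_{t\ge t_0}\theta\le C/(\eta L)=C\eta$, and $s(\infty)\ge(1-C\eta)\,s(t_0-h)$. The claim follows because $\mathcal R_0$ is monotone and homogeneous of degree one in $s$.

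*Duration.* The lower bound follows from $j_d\le C/L$. The upper bound follows from part 2 and $h\sum_t\theta\le K$. All choices above can be made locally uniformly in $(\lambda,\pi_c)$. ∎

Theorem 3.2 confines $L\theta$ to a band. The next two sections describe what happens inside that band.

## 4. Convergence to a Plateau

Assumption 2.3 is in force throughout this section.

### 4.1 Dynamics at fixed susceptible proportions

Since $s$ changes only at rate $O(1/L)$, we first fix $s\in(0,1]^{\mathcal D}$ with $\mathcal R_0(s)>1$. Multiplying $\mathbf z$ by $L$ and letting $h\to0$ leads to
$$\dot x_d=-ax_d+s_dj_d(\mathbf z,\pi),\qquad \dot y_d=\nu x_d-by_d,\qquad \pi\in\Pi(u),\quad u=\theta(\mathbf z). \tag{4.1}$$

For $\lambda<\infty$, the set $\Pi(u)$ contains only the vector with entries $\sigma(\lambda(1-du))$. For $\lambda=\infty$, it contains all $\pi\in[0,1]^{\mathcal D}$ with $\pi_d=1$ if $du<1$ and $\pi_d=0$ if $du>1$. In that case, we call the values $1/d$ *thresholds*.

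As $u$ increases, the elements of $\Pi(u)$ trace a componentwise decreasing curve from $\pi^0\mathbf 1$ toward $0$. Exactly one point $\pi^*(s)$ on this curve satisfies $\mathcal R(s,\pi^*)=1$. The map $\pi^*$ is locally Lipschitz, because the slope of $\mathcal R$ along the curve, parametrized by $\sum_d\pi_d$, is locally bounded away from zero.

Let $\mathcal U(s)=\{u:\pi^*(s)\in\Pi(u)\}$ and $u^*(s)=\max\mathcal U(s)$. The set $\mathcal U(s)$ is a single point unless $\lambda=\infty$ and $\pi^*(s)\in\{0,1\}^{\mathcal D}$. In that case, it is the interval between two consecutive thresholds.

By an *equilibrium* we mean a nonzero constant solution of (4.1). By Perron–Frobenius theory, the equilibria are the vectors $\mathcal T(I,0)$, where $I$ is a Perron vector of $N(s,\pi^*)$ scaled so that $u\in\mathcal U(s)$. At an equilibrium, $u=K\sum_dm_ds_dj_d$, and therefore
$$j_d=g_d(s)\,u,\qquad g_d(s):=d\pi_d^*(s)+\frac{K^{-1}-\sum_{d'}m_{d'}s_{d'}d'\pi^*_{d'}(s)}{\sum_{d'}m_{d'}s_{d'}}\in(0,2d_{\max}]. \tag{4.2}$$

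**Definition 4.1.** A *complete trajectory* is a nonnegative Lipschitz function $\mathbf z$ on $\mathbb R$ that satisfies (4.1) almost everywhere for some measurable $\pi(t)$, with $0<\inf u\le\sup u<\infty$.

**Assumption 4.2.** At least one of the following holds.

- (a) All nodes have the same degree.
- (b) Symptomatic nodes isolate, that is, $\pi_c=0$, and
$$\beta_y\nu\le2\beta_x(\nu+\delta_x-\delta_y). \tag{4.3}$$

Inequality (4.3) involves neither the degree distribution nor $\lambda$. It holds whenever $\beta_x\ge\beta_y/2$ and $\delta_x\ge\delta_y$.

**Theorem 4.3.** *Under Assumption 4.2, every complete trajectory of (4.1) is an equilibrium.*

In particular, (4.1) then has no nonconstant periodic solutions. Without (4.3), we have a local result.

**Proposition 4.4.** *If $\pi_c=0$ and $\lambda<\infty$, then the equilibrium of (4.1) is linearly asymptotically stable for all disease parameters and degree distributions.*

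Both proofs are given in Appendix A.2.

### 4.2 The limiting epidemic curve

**Definition 4.5.** Let $\hat s(\alpha)$ solve
$$\frac{d\hat s_d}{d\alpha}=-K\hat s_d\,g_d(\hat s),\qquad \hat s(0)=\mathbf 1, \tag{4.4}$$
up to the value $\alpha^*$ at which $\mathcal R_0(\hat s)=1$. Put
$$\tau(\alpha)=\int_0^\alpha\frac{K\,d\alpha'}{u^*(\hat s(\alpha'))},\qquad \tau^*=\tau(\alpha^*)\in(0,\infty].$$
Let $\alpha(\tau)$ be the inverse function, extended by $\alpha^*$ for $\tau\ge\tau^*$. The *plateau* is $\hat u(\tau)=u^*(\hat s(\alpha(\tau)))$ for $\tau<\tau^*$.

By (4.2), $\sum_dm_d\hat s_d=1-\alpha$ and $\hat s_d\ge e^{-2Kd_{\max}\alpha}$. Thus $\alpha$ is the proportion ever infected, and $\alpha^*<1$ is well defined.

Along (4.4), $\pi^*$ moves strictly upward on its curve. Hence $\hat u$ is nonincreasing, and $\mathcal U$ fails to be a single point at only finitely many times. These times are the jumps of $\hat u$.

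**Theorem 4.6 (Plateau).** *Let Assumptions 2.3 and 4.2 hold for $(\lambda,\pi_c)$. Consider (2.1) along any sequence with $L_n\to\infty$, $h_n\to0$, $\lambda_n\to\lambda$ and $\pi_{c,n}\to\pi_c$, interpolated linearly in time. Then:*

1. *$L_n\theta(L_n\tau)\to\hat u(\tau)$, uniformly on compact subsets of $(0,\tau^*)$ that contain no jump of $\hat u$.*
2. *$s(L_n\tau)\to\hat s(\alpha(\tau))$, uniformly in $\tau\in[0,\infty]$. In particular, the final size tends to $\alpha^*$.*

The proof is in Appendix A.2. No relation between the four rates of convergence is required. The theorem therefore also describes a fixed penalty $c>1$ with large finite $\lambda$, provided (4.3) holds.

**Remark 4.7.** For $\lambda=\infty$, the plateau is a finite descending staircase with heights in $\{1/d:d\in\mathcal D\}$. Degree classes return to activity in increasing order of degree. If all nodes have degree $d$, then $\hat u=1/d$, $\alpha^*=1-1/\mathcal R_0(\mathbf 1)$ and $\tau^*=Kd\,\alpha^*$.

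## 5. Recurrent Waves under Imperfect Isolation

Now let $\pi_c>0$. Take a *base population* with degree distribution $m^0$ on $\mathcal D_0$ that is subcritical, meaning $\mathcal R_0(\mathbf 1)<1$.

For $\epsilon>0$ and a large integer $D$, add *hubs* of degree $D$ by setting
$$m_D=\epsilon/D,\qquad m_d=(1-\epsilon/D)\,m^0_d\quad(d\in\mathcal D_0).$$
Define $\theta_D=(1+\lambda^{-1}\log D)/(LD)$, and let $t_\eta$ be the first time at which $s_D<\eta$.

**Theorem 5.1 (Waves).** *Fix the disease parameters, $\lambda\in(0,\infty]$, $\pi_c>0$, a subcritical base population and a sufficiently small $\epsilon>0$. Let $M>1$ and $\eta\in(0,1/2]$. For every sufficiently large $D$, Assumption 2.3 holds, and there are $T,C_1,L_0$ such that the following hold for all $L\ge L_0$ and $h\in(0,1]$.*

1. *$L/C_1\le t_\eta\le C_1L$.*
2. *Every interval of length $T$ in $[0,t_\eta]$ contains a time with $\theta\le2\theta_D$ and a time with $\theta\ge2M\theta_D$.*
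3. *The final size is at least $1-e^{-\epsilon\pi_cK_y/2}$. The proportion infected after $t_\eta$ is at most $C_2\eta$, where $C_2$ is independent of $M,\eta,D,L$ and $h$.*

The proof is in Appendix A.3. By part 3, the waves last through nearly all of an outbreak of nonvanishing size. Since the result is uniform in $h$, they are not caused by the discrete time step.

The mechanism is as follows. When prevalence falls below $\theta_D$, hubs activate and become infected quickly. They are too few to raise prevalence themselves, so it keeps falling and still more hubs are infected. Once symptomatic, these hubs activate with probability $\pi_c$ however high prevalence rises.

**Corollary 5.2.** *Let $\lambda=\infty$, and let the disease satisfy (4.3) and $K<1/2$. If $c>1$, the conclusion of Theorem 4.6 holds for every supercritical degree distribution. If $c\le1$, it fails for some distribution with two degrees that satisfies Assumption 2.3.*

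*Proof.* For $c>1$ we have $\pi_c=0$, so Theorem 4.6 applies. For $c\le1$ we have $\pi_c>0$. The base population $\mathcal D_0=\{1\}$ has $\mathcal R_0(\mathbf 1)\le2K<1$, so Theorem 5.1 applies. ∎

For finite $\lambda$, every finite penalty gives $\pi_c>0$. Thus, when $K<1/2$, no finite penalty ensures a plateau for all degree distributions.

## 6. Discussion and Conclusion

Under Assumption 2.3 and a large loss, selfish activation makes the epidemic low and long and stops it close to herd immunity. Whether it also makes the epidemic flat is a separate question. Equal degrees give a plateau in the limit of small steps, while a few hubs can give arbitrarily tall waves. Under (4.3), isolating symptomatic nodes restores the plateau for every degree distribution.

Several questions remain.

- We do not know whether (4.3) can be removed from Theorem 4.6. It fails for the parameters of the heterogeneous simulation in [1]. For such diseases we have only Theorem 3.2 and, under isolation with finite $\lambda$, Proposition 4.4.
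- We have not classified the degree distributions that give waves when $\pi_c>0$.
- Our results concern the mean-field recursion. In a finite population, the epidemic may die out in a trough.

## Appendix A. Preliminary Results and Proofs

### A.1 Positive matrices and compactness

**Theorem A.1 ([16]).** *A square matrix with all entries in $[C^{-1},C]$ maps the nonzero nonnegative vectors into a set of finite diameter in Hilbert's projective metric, and strictly contracts that metric. The diameter and the contraction factor are bounded in terms of $C$ alone. A nonnegative matrix with positive diagonal does not expand the metric.*

We also use the following compactness argument. Time shifts of a complete trajectory are uniformly bounded and Lipschitz. Along a subsequence, the states converge locally uniformly and the activation probabilities converge weak-\*.

The limit satisfies the differential equations in (4.1), because they are affine in $\pi$. It also satisfies $\pi\in\Pi(u)$ almost everywhere. Indeed, $\pi_d$ converges pointwise wherever the limiting $u$ is not the threshold $1/d$, and any value in $[0,1]$ is allowed at that threshold. The limit is therefore a complete trajectory.

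### A.2 Omitted proofs from Section 4

#### A.2.1 Proof of Theorem 4.3

Fix a complete trajectory and put $\underline u=\inf u$. Define
$$p=\frac{\beta_y\nu}{\beta_x},\qquad q=p+b,\qquad X=\beta_x\sum_dm_dx_d,\qquad Z=\beta_y\sum_dm_dy_d,\qquad \bar u=\frac{qZ}{p}.$$
Then $u=X+Z$ and $\dot{\bar u}=q(u-\bar u)$. Since $\bar u$ is bounded, it is an average of past values of $u$, so $\bar u\ge\underline u$. Also,
$$v:=\dot Z=p(u-\bar u)=qX-bu,\qquad \dot v=p\dot u-qv. \tag{A.1}$$

We will prove two facts.

- **(I)** Every complete trajectory with constant $u$ is an equilibrium.
- **(II)** There are $\rho>0$ and a bounded function $E(t)=E_0(\mathbf z(t))+E_1(t)$ such that $E(t)+\rho\int_0^t\dot u^2$ is nonincreasing. Here $E_0$ is continuous and vanishes at all equilibria, and $0\le E_1\le\dot u^2/2$ almost everywhere.

These imply the theorem. By (II), $\int_{\mathbb R}\dot u^2<\infty$. Limits of shifts by $t_n\to\pm\infty$ thus have constant $u$, and are equilibria by (I). Hence $\int_{t_n}^{t_n+1}E\to0$ in both directions. Monotonicity forces $E\equiv0$. So $u$ is constant, and (I) applies once more.

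**Case (a): a single degree $d$.** If $u$ is constant, then so are $\bar u$, $Z$ and $X$. This proves (I).

For (II), put $P=sd\pi$, $P^*=sd\pi^*$ and $r=x/y$. The ratio $r$ is bounded because $\bar u\ge\underline u$. It satisfies
$$\dot r=(P-P^*)(2\beta_xr+\beta_y)-Q(r),\qquad Q(r)=\nu r^2+(a-b-2\beta_xP^*)r-\beta_y(P^*+sd\pi_c).$$
The equation $\mathcal R(s,\pi^*)=1$ says that $Q$ vanishes at $r^*=b/\nu$. Since $Q(0)<0$, its other root is negative. Hence $(r-r^*)Q(r)\ge(r-r^*)^2/C$ for $r\ge0$. Moreover,
$$\frac{\dot u}{u}=\nu(r-r^*)+\frac{\beta_x\dot r}{\beta_xr+\beta_y}.$$

Take $E_1=0$ and
$$E_0=\int_{u^*}^u\frac{P^*-P(\xi)}{\xi}\,d\xi+\int_{r^*}^r\Big[\nu(\xi-r^*)+\frac{\beta_xQ(\xi)}{\beta_x\xi+\beta_y}\Big]\frac{d\xi}{2\beta_x\xi+\beta_y}.$$
The chain rule holds almost everywhere, also for $\lambda=\infty$, because $\dot u=0$ almost everywhere on $\{u=1/d\}$. Substituting $P^*-P=-(\dot r+Q)/(2\beta_xr+\beta_y)$ gives
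$$\dot E_0=-\frac1{2\beta_xr+\beta_y}\Big[\nu(r-r^*)Q(r)+\frac{\beta_x\dot r^2}{\beta_xr+\beta_y}\Big]\le-\rho\,\dot u^2$$
for some $\rho>0$. This proves (II).

**Case (b): isolation.** Put $w_d=d\pi_d$, $S=\sum_dm_ds_d$, and
$$A=\beta_x\sum_dm_ds_dw_d,\qquad B=\beta_x^2S\sum_dm_ds_dw_d^2,\qquad \Phi=\beta_x^2S\sum_dm_dw_dx_d .$$
Then $j_d=w_du+\Phi/(\beta_xS)$ and $\dot X=-aX+Au+\Phi$. With $\mu=ab/q<a$ and $\gamma=a/q-1$, equation (A.1) gives
$$\dot u=(A-\mu)u+\Phi-\gamma v. \tag{A.2}$$

*Step 1: the oscillator equation.* Away from thresholds, $w_d$, $A$ and $B$ are smooth nonincreasing functions of $u$, and
$$\dot\Phi=-(a-A)\Phi+Bu+\beta_x^2S\sum_dm_dx_d\dot w_d. \tag{A.3}$$
Differentiate (A.2) and eliminate $\Phi$. This yields
$$\ddot u+(a+\mu-2A+\kappa)\dot u+\gamma\dot v+\gamma(a-A)v=F, \tag{A.4}$$
where
$$F=\big[B-(a-A)(\mu-A)\big]u,\qquad \kappa=-uA'(u)-\beta_x^2S\sum_dm_dx_dw_d'(u)\ge0 .$$
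At an equilibrium, $\Phi=(\mu-A)u$ and $(a-A)\Phi=Bu$. Thus $F=0$ whenever $\pi=\pi^*$.

*Step 2: proof of (I).* If $u$ is constant, then $v=0$, and (A.2) becomes
$$Au+\Phi=\mu u. \tag{A.5}$$
In particular, $A\le\mu$. If $u$ is not a threshold, then $w$ is constant.

Suppose instead that $u=1/d$ is a threshold, so that only $w_d$ can vary. Equation (A.5) is affine in $w_d$, with coefficient $\chi=\beta_xm_d(s_du+\beta_xSx_d)$. This coefficient is bounded and bounded away from zero. Hence $w_d$ agrees almost everywhere with a Lipschitz function, and (A.3) remains valid.

Differentiating (A.5) gives $\chi\dot w_d=-F$. On the range $A\le\mu$, the quantity $F$ is increasing in $w_d$. If $F\ne0$ at some time, then $w_d$ would leave $[0,d]$ in backward time. So $w_d$ is constant.

In both cases, $w$ and $\Phi$ are constant, and so is each $j_d$. Boundedness on $\mathbb R$ then forces each $x_d$ and $y_d$ to be constant.

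*Step 3: a bound on $A$.* Let $A_+(u)$ denote the right limit of $A$. By compactness, some complete trajectory satisfies $u\ge\underline u$ and $u(0)=\underline u$. Along it, (A.2) gives
$$\dot u\ge(A_+(u)-\mu)u-\gamma v\quad\text{almost everywhere.}$$
The right side is continuous at $t=0$. It cannot be positive there, since $u$ would then have been smaller than $\underline u$ just before. Hence
$$(A_+(\underline u)-\mu)\,\underline u\le\gamma v(0).$$

We have $v(0)\le0$ because $\bar u\ge\underline u$. We also have $X(0)>0$. Otherwise $\dot X\ge-aX$ would give $X=0$ for all $t\le0$, and boundedness would give $Z=0$ too. So $v(0)>-b\underline u$ by (A.1). Since $\mu-\gamma b=b$, we obtain
$$A_+(\underline u)\le\mu\ \text{ if }\gamma\ge0,\qquad A_+(\underline u)<b\ \text{ if }\gamma<0. \tag{A.6}$$
Note that $A(u)\le A_+(\underline u)$ for every $u\ge\underline u$ that is not a threshold.

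*Step 4: the energy.* If $\gamma\ge0$, put $\psi=\gamma(a-A)$ and $\rho=a-\mu$. By (A.6), the coefficient of $\dot u$ in (A.4) is at least $\rho$. By (A.1),
$$\gamma\dot v\dot u=\frac\gamma p\dot v^2+\frac{d}{dt}\Big(\frac{\gamma q}{2p}v^2\Big).$$

If $\gamma<0$, substitute $\dot v=p\dot u-qv$ in (A.4). Since $\mu+\gamma p=a-p$, this gives
$$\ddot u+(2a-p-2A+\kappa)\dot u+\psi v=F,\qquad \psi=\gamma(a-q-A). \tag{A.7}$$
Put $\rho=2a-p-2A_+(\underline u)$. Inequality (4.3) reads $p+2b\le2a$, so $\rho>0$ by (A.6).

In both cases, $\psi\ge0$ almost everywhere on $[\underline u,\infty)$. In the spirit of energy functionals for equations with memory [17], define
$$H=p\int_{\bar u}^u\psi(\xi)(\xi-\bar u)\,d\xi .$$
Then
$$\dot H=\psi v\dot u-pq\,(u-\bar u)\int_{\bar u}^u\psi(\xi)\,d\xi\le\psi v\dot u. \tag{A.8}$$

Let $\Gamma(t)$ be the smallest absolute value of the right side of (A.2) as $\pi$ ranges over $\Pi(u(t))$. Set
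$$E_0=-\int_{u^*}^uF(\xi)\,d\xi+H+\frac{\max\{\gamma,0\}\,q}{2p}\,v^2,\qquad E_1=\frac{\Gamma^2}2 .$$
The function $E_0$ vanishes at all equilibria, and $\Gamma\le|\dot u|$ almost everywhere. Away from thresholds, $\Gamma=|\dot u|$. Multiplying (A.4) or (A.7) by $\dot u$ then gives $\dot E\le-\rho\dot u^2$ there. This proves (II) for $\lambda<\infty$.

*Step 5: thresholds.* Let $\lambda=\infty$ and $\tilde E=E+\rho\int_0^t\dot u^2$. This function is lower semicontinuous, because $\Pi$ has a closed graph. A lower semicontinuous function is nonincreasing if its upper right Dini derivative is nonpositive everywhere. It remains to check this at a time $t_0$ with $u(t_0)=1/d$.

Let $f_0(t)<f_1(t)$ be the right side of (A.2) with $\pi_d=0$ and $\pi_d=1$, respectively. Near $t_0$ both are Lipschitz, and $\dot u\in[f_0,f_1]$. Moreover, $\dot u=f_0$ above the threshold and $\dot u=f_1$ below it.

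If $f_0(t_0)>0$ or $f_1(t_0)<0$, the trajectory leaves the threshold at once. Then $\Gamma$ is right-continuous at $t_0$, and Step 4 applies.

Otherwise, $f_0(t_0)\le0\le f_1(t_0)$. Shortly after $t_0$, the trajectory can be above the threshold only if $f_0(t_0)=0$, and below it only if $f_1(t_0)=0$. On the threshold, $\Gamma=\max\{f_0,-f_1,0\}$. In all cases, $\Gamma(t)=O(t-t_0)$, and $\dot u=O(t-t_0)$ almost everywhere.

Thus only the motion of $\bar u$ contributes to the right derivative of $\tilde E$, which equals
$$-pq\,(u-\bar u)\int_{\bar u}^u\psi(\xi)\,d\xi-\frac{\max\{\gamma,0\}\,q^2}{p}\,v^2\le0 .$$
This completes the proof of (II). ∎

#### A.2.2 Proof of Proposition 4.4

We keep the notation above. The derivation of (A.7) uses neither (4.3) nor the sign of $\gamma$.

The linearized perturbations of $(u,v,\Phi)$ satisfy a closed system. On the invariant subspace where all three vanish, the $j_d$ are unperturbed, so the only eigenvalues are $-a$ and $-b$. By (A.1) and (A.7), every other eigenvalue is a root of $\xi^3+e_2\xi^2+e_1\xi+fq$, where $f=-F'(u^*)$ and
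$$e_2=b+2(a-A)+\kappa,\qquad e_1=f+q\kappa+(2b+ap/q)(a-A)-pA .$$

At the equilibrium, $A\le\mu$. Hence $a-A\ge ap/q$ and $pA\le b(a-A)$. Also, $x_d\ge s_dw_du/a$, which gives
$$2a\kappa\ge u\big(|B'|+2a|A'|\big)\ge u\big(|B'|+(a+\mu-2A)|A'|\big)=f>0 .$$
Consequently,
$$e_2e_1>\Big(b+\frac{2ap}q\Big)\Big(1+\frac q{2a}\Big)f>(b+p)f=fq .$$
The Routh–Hurwitz criterion gives the result. ∎

#### A.2.3 Proof of Theorem 4.6

Write $u^n=L_n\theta$, and extend $j_d^n$ and $\pi^n$ as step functions of time. By Theorem 3.2, the functions
$$s^n(L_n\tau)\qquad\text{and}\qquad K^{-1}\int_0^\tau u^n(L_n\tau')\,d\tau'$$
are uniformly Lipschitz. Pass to a subsequence along which they converge locally uniformly, to $\tilde s$ and $\tilde\alpha$. Let $\tau_1=\sup\{\tau:\mathcal R_0(\tilde s(\tau))>1\}$, which is positive.

*Fast time.* Let $\tau_n\to\tau\in(0,\tau_1)$, and consider $t\mapsto L_n\mathbf z^n(L_n\tau_n+t)$. On bounded intervals, Theorem 3.2 bounds $u^n$ above and away from zero, with constants independent of the interval. The susceptible proportions tend to $\tilde s(\tau)$, and the discretization error tends to zero.

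The argument of Appendix A.1 shows that every subsequential limit is a complete trajectory for $s=\tilde s(\tau)$. By Theorem 4.3, it is an equilibrium. Using (4.2), we obtain
$$\operatorname{dist}\big(u^n(L_n\tau_n),\,\mathcal U(\tilde s(\tau))\big)\to0,\qquad 
\int_0^1\big[L_nj_d^n-g_d(\tilde s(\tau))\,u^n\big](L_n\tau_n+t)\,dt\to0. \tag{A.9}$$

*Slow time.* From (2.1),
$$-\log s_d^n(L_n\tau)=\int_0^\tau L_nj_d^n(L_n\tau')\,d\tau'+o(1).$$
Averaging a bounded integrand over a unit interval of fast time changes such an integral by $O(1/L_n)$. Also, $u^n(L_n\,\cdot)$ converges weak-\* to $K\tilde\alpha'$. Hence (A.9) and dominated convergence give, for $\tau<\tau_1$,
$$-\log\tilde s_d(\tau)=K\int_0^\tau g_d(\tilde s)\,d\tilde\alpha,\qquad K\tilde\alpha'\in\mathcal U(\tilde s)\ \text{ almost everywhere.}$$

Thus $\tilde\alpha$ is strictly increasing, and uniqueness for (4.4) gives $\tilde s=\hat s(\tilde\alpha)$. The set $\mathcal U(\tilde s)$ is then a single point except at finitely many times, so $\tilde\alpha=\alpha(\tau)$ on $[0,\tau_1)$. If $\tau_1<\infty$, then $\mathcal R_0(\tilde s(\tau_1))=1$, so $\tau_1=\tau^*$. If $\tau_1=\infty$, then $\tau^*=\infty$ as well.

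The limit does not depend on the subsequence, and the first statement in (A.9) proves part 1.

*Final state.* Let $s'$ be a limit point of $s^n(\infty)$. Monotonicity in time gives $s'\le\hat s(\alpha^*)$. Theorem 3.2 gives $\mathcal R_0(s')=1=\mathcal R_0(\hat s(\alpha^*))$. Since $\mathcal R_0$ is strictly increasing, $s'=\hat s(\alpha^*)$.

The monotone functions $s_d^n(L_n\,\cdot)$ therefore converge pointwise on $[0,\infty]$ to a continuous limit. Such convergence is uniform, which proves part 2. ∎

### A.3 Omitted proof from Section 5

#### A.3.1 Proof of Theorem 5.1

In this proof, constants are also independent of $D$ unless written $C(D)$. Rescale by setting $\mathbf z=(x,y)/\theta_D$ and $r=\theta/\theta_D$. For finite $\lambda$, we have $\pi_D=\sigma(\lambda(1-r)-r\log D)$. Hence, for every $\lambda\in(0,\infty]$,
$$D\pi_D\le D^{1-r}\ \text{ if }r>1,\qquad D\pi_D\ge\tfrac12D^{1-r}\ \text{ if }r<1. \tag{A.10}$$

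Let $\mathbf e$ be the unit vector of the coordinate $x_D$. Separating the infections that hubs acquire through their own activation, we write
$$\mathbf z(t+h)=(\mathrm{Id}+hQ(t))\,\mathbf z(t)+h\,\iota(t)\,\mathbf e,\qquad \iota=s_DD\pi_D\,r. \tag{A.11}$$
The entries of $Q(t)$ are fixed polynomials in $s$, $\pi$ and $1/D$. Let $Q^0(s)$ be the matrix obtained by setting $1/D=0$, $\pi_D=0$, and $\pi_d=\pi^0$ for $d\in\mathcal D_0$. We also have $r=r^0(\mathbf z)+O(|\mathbf z|/D)$, where $r^0$ is the weighted prevalence functional of the base population.

*Step 1: preliminary bounds.* At $\epsilon=0$, the matrix $Q^0(\mathbf 1)$ is block triangular. Its hub block has eigenvalues $-a$ and $-b$. Its base block is Hurwitz by Lemma 3.1, since the base population is subcritical.

Fix $\epsilon>0$ so small that $Q^0(\mathbf 1)$ remains Hurwitz and $K_y\pi_c(d^0_{\rm avg}+\epsilon)<1$. Because $\pi_c>0$, the matrix $Q^0(s)$ is irreducible for $s>0$. Denote the Perron eigenvalue of $Q^0(\mathbf 1)$ by $-2\omega<0$. The Perron eigenvalue of every $Q^0(s)$ is then at most $-2\omega$.

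For $d\in\mathcal D_0$, we have
$$\mathcal R_0(s)\ge\sqrt{N_{dD}N_{Dd}}\ge\sqrt{Ds_ds_D}/C .$$
So Assumption 2.3 holds for large $D$. Theorem 3.2 bounds the base proportions $s_d$ below, uniformly in $D$. For large $D$, it follows that $\mathcal R_0(s)\ge2$ as long as $s_D\ge\eta$.

Before $t_\eta$, therefore, $L\theta$ is bounded above and away from zero. Part 1 follows from $j_D\le C(D)/L$ and $h\sum_t\theta\le K$.

Theorem 3.2 also gives $|\mathbf z|\le C(D)$. We take $L_0$ so large that all forces of infection are at most $1/D$. Then $s$ changes by $O(1/D)$ on bounded time intervals.

*Step 2: descent.* When $r>2$, (A.10) gives $\iota\le r/D$ and $Q(t)\le Q^0(\mathbf 1)+O(1/D)$ entrywise. Let $\ell$ be the left Perron vector of $Q^0(\mathbf 1)$. For large $D$,
$$\ell^\top\mathbf z(t+h)\le(1-h\omega)\,\ell^\top\mathbf z(t).$$
Since $r\le C\ell^\top\mathbf z$ and $|\mathbf z|\le C(D)$, the inequality $r>2$ can persist for a time of at most $T_1(D)$.

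*Step 3: decay of the linear part.* Up to time $t_\eta$, the vector $s$ stays in a compact set of positive vectors that does not depend on $D$. In the graph of $Q^0(s)$, every coordinate reaches every other in at most three steps, along $x_d\to y_d\to x_{d'}\to y_{d'}$. Hence, for $kh\in[3,4]$, the entries of $(\mathrm{Id}+hQ^0(s))^k$ lie between two positive constants.

By Theorem A.1, the iterates of any nonzero nonnegative vector converge in direction to the Perron vector, uniformly in $h$ and $s$. So there is $T_0$ with the following property. For every such iteration $\hat{\mathbf z}$, after an elapsed time of at least $T_0-1$, the function $\hat r=r^0(\hat{\mathbf z})$ satisfies
$$\hat r(t+h)\le(1-h\omega)\,\hat r(t). \tag{A.12}$$

*Step 4: rebound.* Put $T_2=\omega^{-1}+7$ and fix $M'>2$. We claim the following for all large $D$.

> If $T_0\le t_0\le t_\eta$, $r>2$ on $[t_0-T_0,t_0)$ and $r(t_0)\le2$, then $r>M'$ at some time in $[t_0,t_0+T_2]$.

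Suppose that the conclusion fails. All times below are multiples of $h$, and $o(1)$ refers to $D\to\infty$, uniformly in $h$, $L$ and $t_0$.

By (2.2), $\log r$ decreases at a bounded rate. Thus $r$ lies between two positive constants on $[t_0-T_0,t_0+T_2]$. The paths $x_d\to y_d\to x_{d'}$ also have weights bounded below in $Q(t)$. Therefore $r(t')\ge|\mathbf z(t)|/C$ whenever $t'-t\in[2,3]$.

It follows that $|\mathbf z|\le C$ on $J=[t_0-T_0,\,t_0+T_2-3]$. Summing the equation for $x_D$ over the steps contained in $J$ gives
$$\sum h\,\iota\le C,\qquad\text{and hence}\qquad\sum hD\pi_D\le C. \tag{A.13}$$

In particular, $\sum h\pi_D=o(1)$. The base activation probabilities equal $\pi^0+o(1)$, because $L\theta_D\to0$. With $Q^0=Q^0(s(t_0))$, we thus have $\sum h\|Q(t)-Q^0\|=o(1)$.

Let $\hat{\mathbf z}$ be the iteration of $\mathrm{Id}+hQ^0$ that agrees with $\mathbf z$ at the first time in $J$. Variation of constants in (A.11) gives, on $J$,
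$$r(t)=\hat r(t)+\sum_{t'\in J,\ t'<t}h\,\iota(t')\,G(t-t'-h)+o(1),\qquad G(kh)=r^0\big((\mathrm{Id}+hQ^0)^k\mathbf e\big). \tag{A.14}$$
The vectors $\mathbf e$ and $Q^0\mathbf e$ have only hub coordinates, so $r^0$ vanishes on both. Consequently, $0\le G(t)\le Ct^2$ on bounded intervals.

Let $\zeta\in(0,1)$, and let $t_1\ge t_0$ be the first time with $r\le1+\zeta$. On $J$ before $t_1$, (A.10) gives $\iota=o(1)$. So $r=\hat r+o(1)$ up to and including $t_1$. Since $\hat r(t_0)\le2+o(1)$ and $2/e<1$, (A.12) yields $t_1\le t_0+\omega^{-1}+1$.

By (A.12)–(A.14), for multiples $\varsigma$ of $h$ in $(0,2]$,
$$r(t_1+\varsigma)\le(1+\zeta)e^{-\omega\varsigma}+C_3(\varsigma-h)^2+o(1),$$
where $C_3$ does not depend on $\zeta$. Choose first $\varsigma_0\in(0,1/2]$ and then $\zeta$ so small that
$$(1+\zeta)e^{-\omega\varsigma_0}+4C_3\varsigma_0^2<1-\zeta .$$

The interval $[\varsigma_0,2\varsigma_0+h)$ contains at least $\varsigma_0/h$ multiples of $h$. For large $D$, each of them satisfies $r(t_1+\varsigma)\le1-\zeta$, and the corresponding steps lie in $J$. By (A.10),
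$$\sum hD\pi_D\ge\tfrac12\varsigma_0D^\zeta .$$
This contradicts (A.13) for large $D$, and proves the claim.

*Step 5: repetition.* Choose $M'\ge2M$ so large that, by (2.2), a fall of $r$ from $M'$ to $2$ takes longer than $T_0$. For large $D$, we have $r(0)=\beta_xx_0/(L\theta_D)>M'$.

After each time with $r>M'$, Step 2 gives a first subsequent time with $r\le2$. If that time is at most $t_\eta$, Step 4 applies and brings $r$ above $M'$ again. This proves part 2 with $T=2(T_1(D)+T_2+1)$.

*Step 6: size of the outbreak.* We return to unscaled variables. Every degree class satisfies $j_d\ge\epsilon\pi_c\beta_yy_D$. By (3.2),
$$-\log s_d(\infty)\ge\epsilon\pi_cK_y\,(1-s_D(\infty))\ge\epsilon\pi_cK_y/2 ,$$
which gives the lower bound on the final size.

Let $I=s(t_\eta)-s(\infty)$. By (3.2) and Theorem 3.2,
$$I\le N(\mathbf 1,\pi^0\mathbf 1)\,I+\frac{C(D)}L\mathbf 1 .$$
We have $I_D<\eta$ and $N_{dD}\le2K\epsilon$ for $d\in\mathcal D_0$. For large $L$, the base coordinates $I^0$ therefore satisfy $I^0\le N^0I^0+3K\epsilon\eta\,\mathbf 1$, where $N^0$ is the next-generation matrix of the base population at $(\mathbf 1,\pi^0\mathbf 1)$.

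This matrix has spectral radius less than one, so $I^0\le3K\epsilon\eta\,(\mathrm{Id}-N^0)^{-1}\mathbf 1$. This proves part 3. ∎
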